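# Completeness of Upper Bound Hierarchies for the Spectral Minimum via a Fourth Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the approximation from above of the spectral minimum of a self-adjoint element $f$ in a unital $C^*$-algebra. Klep, Magron and Volčič showed that a sequence of states converging to a faithful state detects whether $f$ is positive, and obtained two complete hierarchies of upper bounds. Their proof passes through a Hilbert space representation. We prove the same results, under the same hypotheses, directly from the axioms of a $C^*$-algebra. The binomial series provides an element $q$ with $q^4=f^2$, and one application of the positivity test, to $q^2-f$, forces $f=q^2$. The proof uses no representation theory, spectral theory or continuous functional calculus.

*Key words and phrases.* Noncommutative polynomial optimization, spectral minimum, faithful state, binomial series.

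## 1 Introduction

We consider upper bounds for the bottom of the spectrum of a polynomial in bounded noncommuting operators. In the commutative setting, Lasserre [Las11] characterized nonnegativity on a compact set through the localizing matrices of one measure with full support. This yields generalized eigenvalue problems whose values decrease to the minimum. A univariate variant, based on pushforward measures, appeared in [Las21].

In the noncommutative setting, Fritz, Netzer and Thom [FNT14, Lemma 3.1] used the canonical trace to approximate norms in reduced group $C^*$-algebras. Klep, Magron and Volčič extended both of Lasserre's hierarchies to unital $C^*$-algebras with a sequence of states converging to a faithful state. Their main theorem is a positivity criterion [KMV25, Theorem 3], which corrects [KMMV24, Theorem 1]. Convergence of the hierarchies follows from it [KMV25, Corollary 10]. Convergence rates for Pauli Hamiltonians were later obtained in [KLM26].

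The proof of the criterion in [KMV25] is brief because it draws on the structure theory of $C^*$-algebras. It forms the Gelfand–Naimark–Segal (GNS) representation $\pi$ of the faithful state and observes that $\pi$ is injective and $\pi(f)$ is a positive operator. It then transfers positivity back to $f$ using [Tak02, Proposition I.4.8 and Theorem I.6.1]. For the pushforward test, the argument is applied again to the $C^*$-subalgebra generated by $f$.

### Contributions

We replace these steps by the factorization
$$(q^2+f)(q^2-f)=0,$$
where $q$ is a self-adjoint fourth root of $f^2$ that commutes with $f$. This proves the full criterion (Theorem 2), treating both tests at once. Convergence of both hierarchies follows (Corollary 5).

The only analytic tool in these proofs is the binomial series. In particular, we need neither the GNS construction nor spectral permanence. We also avoid Gelfand theory, the spectral radius formula and the Stone–Weierstrass theorem, on which the continuous functional calculus is usually built.

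The paper [KMV25] quotes the standard equivalence between being a hermitian square and having nonnegative spectrum. We do not need to quote it, since in the present setting it follows from our argument (Proposition 6). Every implication below is therefore proved from the definitions. The separate results of [KMV25] on unbounded operators are not considered here.

The ingredients are classical, and our contribution is to combine them into this proof. Multiplying a self-adjoint element on both sides by its negative part is a step in the textbook proof that $b^*b$ has nonnegative spectrum [Mur90, Section 2.2]. Negative parts are combined with a faithful trace in [DN26, Theorem 3.2]. Square roots are built from the binomial series in [RS80, Theorem VI.9]. They are constructed ahead of the spectral theorem in [RSN55], and ahead of Gelfand theory in [Wes19]. The unitary in the proof of Lemma 1(b) is the one commonly used to write a self-adjoint contraction as an average of two unitaries.

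## 2 Commutative motivation

This section explains the choice of test element and is not used later. Let $\mu$ be a finite Borel measure with compact support $\mathbf X\subset\mathbb R^n$. Suppose that a continuous real function $f$ satisfies $\int h^2f\,\mathrm d\mu\ge0$ for all real polynomials $h$. Then $f\ge0$ on $\mathbf X$ by [Las11, Theorem 3.2]. The proof given there uses the moment problem, and [Las11, Remark 3.3] sketches an alternative in which $h$ peaks at a point where $f$ is negative.

One can avoid choosing a point. By uniform approximation the inequality also holds for $h=|f|-f$, and for this function
$$h^2f=-\big(|f|^{1/2}h\big)^2.$$
Hence $|f|^{1/2}h$ vanishes on $\mathbf X$, and so $f=|f|$ there. The displayed identity uses only that the fourth power of $|f|^{1/2}$ equals $f^2$. This property makes sense in any algebra.

## 3 Upper bounds for the spectral minimum

### 3.1 Definitions and roots

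Throughout, $\mathcal A\neq\{0\}$ is a unital $C^*$-algebra, that is, a unital complex Banach algebra with an involution satisfying $\|a^*a\|=\|a\|^2$. This identity gives $\|1\|=1$. It also gives $\|a\|^2\le\|a^*\|\|a\|$, and hence $\|a^*\|=\|a\|$ by symmetry.

We write $f\succeq0$ if $f=b^*b$ for some $b\in\mathcal A$. For $f=f^*$ we put
$$\sigma_{\min}(f)=\sup\{\alpha\in\mathbb R: f-\alpha\succeq0\}.$$
Section 3.4 confirms that these notions agree with their spectral versions.

A *state* is a linear functional $\phi$ with $\phi(1)=1$ and $\phi(a^*a)\ge0$ for all $a$. It is *faithful* if $\phi(a^*a)>0$ for all $a\ne0$. Convergence of states is pointwise.

For $S\subset\mathcal A$, let $S_d$ be the set of products of at most $d$ factors from $S\cup S^*$, including the empty product $1$. Let $\mathbb C\langle S\rangle_d$ be its span, and let $\mathbb C\langle S\rangle=\bigcup_d\mathbb C\langle S\rangle_d$. We say that $S$ *generates* $\mathcal A$ if $\mathbb C\langle S\rangle$ is norm dense. The real polynomials of degree at most $d$ are denoted by $\mathbb R[t]_d$.

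For $x=x^*$, let $\overline{\mathbb R[x]}$ be the norm closure of the real polynomials in $x$. It is a real algebra whose elements are self-adjoint and commute with each other.

**Lemma 1.** *Let $x=x^*\in\mathcal A$ with $\|x\|\le1$.*

(a) *For $m\in\{2,4\}$ there is $y\in\overline{\mathbb R[x]}$ with $y^m=1-x$.*

(b) *We have $\|1-x^2\|\le1$.*

(c) *There is $q\in\overline{\mathbb R[x]}$ with $q^4=x^2$.*

*Proof.* (a) Put $\gamma=1/m$. For $|t|<1$,
$$(1-t)^\gamma=1-\sum_{n\ge1}c_nt^n,\qquad c_n=\frac{\gamma}{n!}\prod_{j=1}^{n-1}(j-\gamma)>0.$$
Letting $t\uparrow1$ shows that $\sum_nc_n\le1$. Thus $y=1-\sum_nc_nx^n$ converges absolutely, and multiplying the series term by term gives $y^m=1-x$.

(b) Apply (a) to $x^2$ to get $y\in\overline{\mathbb R[x]}$ with $y^2=1-x^2$. Then $u=y+ix$ satisfies $u^*u=1$, so $\|u\|=1$. Hence $y=(u+u^*)/2$ has norm at most $1$, and so does $y^2$.

(c) By (b), we may apply (a) to $1-x^2$ with $m=4$. ∎

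By scaling, (c) holds for every self-adjoint $x$.

Part (a) also shows that every state $\phi$ is continuous. Indeed, for $x$ as in the lemma we have $1\pm x\succeq0$, so $\phi(x)\in[-1,1]$. Thus $\phi$ is real on self-adjoint elements, and splitting $a$ into real and imaginary parts gives $|\phi(a)|\le2\|a\|$.

### 3.2 Positivity via a single test element

The following is [KMV25, Theorem 3].

**Theorem 2.** *Suppose that $S$ generates the unital $C^*$-algebra $\mathcal A$, and that states $\phi_d$ on $\mathcal A$ converge to a faithful state $\phi$. For self-adjoint $f\in\mathcal A$, these conditions are equivalent:*

(i) *$f\succeq0$;*

(ii) *$\phi(h^*fh)\ge0$ whenever $h\in\mathbb C\langle S\rangle$;*

(iii) *$\phi_d(h^*fh)\ge0$ whenever $d\in\mathbb N$ and $h\in\mathbb C\langle S\rangle_d$;*

(iv) *$\phi(p(f)^2f)\ge0$ whenever $p\in\mathbb R[t]$;*

(v) *$\phi_d(p(f)^2f)\ge0$ whenever $d\in\mathbb N$ and $p\in\mathbb R[t]_d$.*

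*Proof.* If $f=b^*b$, then $h^*fh=(bh)^*(bh)$ for every $h\in\mathcal A$. So (i) implies (iii) and (v). Fixing $h$ or $p$ and letting $d\to\infty$ gives (iii)⇒(ii) and (v)⇒(iv).

Now assume (ii) or (iv). By Lemma 1(c), choose $q\in\overline{\mathbb R[f]}$ with $q^4=f^2$, and set
$$h=q^2-f.$$
This self-adjoint element lies both in the closure of $\mathbb C\langle S\rangle$ and in the closure of $\mathbb R[f]$. By continuity, either assumption gives $\phi(hfh)\ge0$.

Since $(q^2+f)h=q^4-f^2=0$, we have $fh=-q^2h$. Therefore
$$0\le\phi(hfh)=-\phi\big((qh)^*(qh)\big),$$
and $qh=0$ by faithfulness. Consequently
$$h^*h=(q^2-f)h=2q^2h=0.$$
Hence $h=0$, that is, $f=q^2=q^*q$. ∎

**Remark 3.** The test element $h$ depends only on $f$, and not on $S$ or the states. The proof shows that, for any faithful state $\phi$, the single inequality $\phi(hfh)\ge0$ is equivalent to $f\succeq0$. In that case $f$ is the square of the self-adjoint element $q$.

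Using a fourth root makes both $-hfh$ and the final expression for $f$ explicit hermitian squares. This is why no facts about sums, products or limits of positive elements are needed.

The essential use of the $C^*$-identity is in Lemma 1(b), as the next example shows.

**Example 4.** Consider the Banach algebra of continuous functions on the closed unit disc that are holomorphic in its interior. Give it the supremum norm and the isometric involution $a^*(z)=\overline{a(\bar z)}$. The state $\phi(a)=\int_0^1a(t)\,\mathrm dt$ is faithful by the identity theorem. The self-adjoint element $f(z)=z$ satisfies
$$\phi(h^*fh)=\int_0^1t\,|h(t)|^2\,\mathrm dt\ge0$$
for all $h$. Yet $f$ is not of the form $b^*b$, because $f(-1)<0$. Lemma 1(a) holds in this algebra, but (b) fails, since $\|f\|=1$ and $\|1-f^2\|=2$.

### 3.3 Convergence of the hierarchies

For a state $\psi$ and $f=f^*$, define the matrices
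$$\mathbf M_{S,d}(f\,\psi)=\big(\psi(u^*fv)\big)_{u,v\in S_d},\qquad \mathbf M_{k,d}(f\,\psi)=\big(\psi(f^{i+j+k})\big)_{i,j=0}^d.$$
Inequalities between matrices refer to their quadratic forms, evaluated on finitely supported vectors if $S$ is infinite.

The next statement is [KMV25, Corollary 10]. Its deduction from Theorem 2 follows that paper and is included for completeness.

**Corollary 5.** *Under the hypotheses of Theorem 2, the maxima*
$$\begin{aligned}
\lambda_d&=\max\{\alpha\in\mathbb R:\mathbf M_{S,d}(f\,\phi_d)\succeq\alpha\,\mathbf M_{S,d}(1\,\phi_d)\},\\
\eta_d&=\max\{\alpha\in\mathbb R:\mathbf M_{1,d}(f\,\phi_d)\succeq\alpha\,\mathbf M_{0,d}(f\,\phi_d)\}
\end{aligned}$$
*exist, are at least $\sigma_{\min}(f)$, and converge to $\sigma_{\min}(f)$ as $d\to\infty$. Both sequences are nonincreasing if every $\phi_d$ equals $\phi$.*

*Proof.* The first constraint says that
$$\phi_d\big(h^*(f-\alpha)h\big)\ge0\tag{1}$$
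for all $h\in V_d:=\mathbb C\langle S\rangle_d$. The matrices in the second constraint are real symmetric, so it says the same with $V_d:=\{p(f):p\in\mathbb R[t]_d\}$. We treat both cases together.

The set of feasible $\alpha$ is closed and downward closed. Taking $h=1$ shows that it is bounded above by $\phi_d(f)$. It contains every $\alpha$ with $f-\alpha\succeq0$, and by Lemma 1(a) this includes every $\alpha<-\|f\|$. So $\sigma_{\min}(f)$ is finite, and the maximum exists and is at least $\sigma_{\min}(f)$.

Let $\alpha>\sigma_{\min}(f)$. Polynomials in $f-\alpha$ are polynomials in $f$, so Theorem 2 applied to $f-\alpha$ gives $h\in\bigcup_dV_d$ with $\phi(h^*(f-\alpha)h)<0$. For all large $d$, this $h$ belongs to $V_d$ and violates (1). The maximum is then less than $\alpha$, which proves convergence.

If $\phi_d=\phi$ for all $d$, monotonicity follows from $V_d\subset V_{d+1}$. ∎

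### 3.4 Agreement with the spectral definitions

Let $\sigma(f)$ be the set of $z\in\mathbb C$ for which $f-z$ is not invertible in $\mathcal A$. The following standard fact is quoted as background in [KMV25, Section 3.1], and was not used above. We prove it so that Theorem 2 and Corollary 5 remain self-contained when positivity and $\sigma_{\min}$ are defined through the spectrum.

**Proposition 6.** *Let $\mathcal A$ be a unital $C^*$-algebra with a faithful state $\phi$, and let $f=f^*\in\mathcal A$. Then $\sigma(f)\subset\mathbb R$ and $\min\sigma(f)=\sigma_{\min}(f)$. Moreover, $f\succeq0$ if and only if $\sigma(f)\subset\mathbb R_{\ge0}$.*

*Proof.* Put $s=\sigma_{\min}(f)$, and apply Theorem 2 with $S=\mathcal A$ and $\phi_d=\phi$. It shows that $f-\alpha\succeq0$ exactly when $\phi(h^*fh)\ge\alpha\,\phi(h^*h)$ for all $h$. These $\alpha$ therefore form the closed half-line $(-\infty,s]$. In particular, $f\succeq0$ if and only if $s\ge0$. By Remark 3, $f-s=q^2$ for some $q=q^*$. It remains to prove that $s\in\sigma(f)\subset[s,\infty)$.

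First, $x^2+\varepsilon$ is invertible whenever $x=x^*$ and $\varepsilon>0$. After scaling we may assume $\|x\|\le1$. Then $x^2+\varepsilon=(1+\varepsilon)-(1-x^2)$ is inverted by a geometric series, by Lemma 1(b).

Hence $f-z=q^2+(s-z)$ is invertible for real $z<s$. For nonreal $z$, the commuting elements $f-z$ and $f-\bar z$ have the invertible product $(f-\operatorname{Re}z)^2+(\operatorname{Im}z)^2$, so $f-z$ is again invertible. Thus $\sigma(f)\subset[s,\infty)$.

Finally, suppose that $f-s=q^2$ is invertible. Then $q$ is invertible with self-adjoint inverse. Put $\varepsilon=1/\|q^{-2}\|$. Lemma 1(a) gives $1-\varepsilon q^{-2}=y^2$ with $y=y^*$. Hence
$$f-s-\varepsilon=q(1-\varepsilon q^{-2})q=(yq)^*(yq)\succeq0,$$
contradicting the definition of $s$. ∎

## 4 Conclusion

For a unital $C^*$-algebra and states converging to a faithful state, we derived the positivity criterion of [KMV25] and the completeness of both upper bound hierarchies from the binomial series and a difference of squares. One test element serves both hierarchies because it is a limit of real polynomials in $f$. Like the original proof, ours is qualitative and gives no rate of convergence.
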